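# SEPARATING LOADING BREAKS FROM FACTOR BREAKS IN A LARGE DYNAMIC FACTOR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear transformation of the loadings of a large factor model is usually regarded as indistinguishable from the same transformation of the factors. This paper shows that the equivalence fails when the factors enter with lags, and determines when it disappears entirely. Suppose that $q$ dynamic factors enter through $r$ current and lagged values, and that the shortest lag length is $s$. If $s\ge1$, every loading break can be distinguished from instability in the factor process. Rotational breaks, including a doubling or a sign reversal of all loadings, can be dated exactly, down to the optimal size $\sqrt{\log T/N}$. Given the date, the factors are identified up to one rotation common to both regimes if and only if $(q+1)s\ge r$. Under this condition, the effect of the break on the panel is estimated at the rate of a stable model, even if every series breaks and the factor distribution changes at the same time. Otherwise no consistent estimator exists. Emerging and disappearing factors can also be counted separately. The factors need not be stationary, and the dating and counting results allow unit roots.

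Keywords: dynamic factor model, structural instability, identification, change point, factor variance, rotation

JEL Classification: C13; C33; C38.

## 1 INTRODUCTION

When the comovement of a large panel changes, there are two competing explanations. The series may have begun to respond differently to the common factors, or the factors may have begun to behave differently. Whether the Great Moderation reflects a new economic structure or smaller shocks is a question of this kind. So is whether a crisis brought a new factor or only new exposures to an old one. Answering such questions requires the factors before and after the break to be measured in the same units.

Baltagi, Kao and Wang (2017, henceforth BKW) estimate the date of a loading break with an $O_p(1)$ error. They then recover the factors in each regime, up to a separate rotation in each. They point out that doubling the loadings after some date looks the same as doubling the factors. They hold the second moments of the factors constant, and leave open how the two kinds of change could be separated. They also note that a sign reversal escapes their method and that simultaneous entry and exit of factors need not be identifiable, and they ask what happens with $I(1)$ factors.

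Later work has improved the dating results while keeping this equivalence. Bai, Han and Shi (2020) and Duan, Bai and Han (2023, 2026) date a break exactly when it changes the column space of the loadings. For rotational breaks, which preserve that space, the error remains $O_p(1)$, and a sign reversal is excluded. Koo, Wong and Zhong (2024) separate the two kinds of change by requiring the change in loadings to be orthogonal to the old loadings. Every rotational break is then attributed to the factors. Bai and Wang (2026) identify the effect of a loading break on treated units by learning the factors from a large untreated group.

This paper uses a feature that BKW allow but do not exploit: the factor vector may contain its own lags. Consider $x_t=\lambda_0f_t+\lambda_1f_{t-1}+e_t$. At date $k_0+1$, the common component is

$$2\lambda_0f_{k_0+1}+2\lambda_1f_{k_0}\quad\text{or}\quad 2\lambda_0f_{k_0+1}+\lambda_1f_{k_0},$$

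according to whether the loadings or the factor doubled after $k_0$. The two panels agree at every other date. But one cross section contains $N$ observations, and that is enough. The value $f_{k_0}$ is measured twice, once through the old loadings and once through the new ones.

We develop this observation into four results. First, if each factor enters with at least one lag, no loading break can be imitated by a change in the factor process. Second, a simple estimator ignores instability in the factors and dates rotational breaks exactly, and the break size it requires is minimax optimal in order. Third, the two regimes can be put in common units if and only if $(q+1)s\ge r$. With a common lag length, this says that there are at least as many lags as factors. No stable series, orthogonality condition or constant factor variance is needed. Fourth, with enough lags the numbers of emerging and disappearing factors are separately identified.

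The model is the usual one with fewer dynamic than static factors, as in Amengual and Watson (2007) and Bai and Ng (2007). Without that structure our results add nothing to the papers above. Our error assumptions are stronger than those of BKW. In exchange, we impose no stationarity, mixing or law of large numbers on the factors.

Several ingredients have precedents. Bai and Wang (2015) show that lags reduce the rotational indeterminacy of a stable model. Duan, Bai and Han (2023) connect exact dating to singular factor covariances, and we obtain such a singularity by stacking consecutive dates. In control theory, Chow and Willsky (1984) detect failures through violations of exact linear relations, and Moonen et al. (1989) recover a state by intersecting past and future. Verdult and Verhaegen (2004) align local models with observed inputs by using the continuity of the state across switches. Here the inputs are latent, their law may change, and there is a single switch at an unknown date.

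Section 2 sets out the model. Section 3 gives the identification theorem and the assumptions. Sections 4, 5 and 6 treat the change point, the number of factors and the factor space. Section 7 concludes. Proofs are in the Appendix.

## 2 NOTATION AND PRELIMINARIES

We observe $x_t=\chi_t+e_t\in\mathbb R^N$ for $t=1,\dots,T$, where

$$\chi_t=\sum_{j=1}^q\sum_{l=0}^{s_j}\lambda_{b,jl}\,f_{j,t-l}=\Lambda_bF_t,\qquad b=\begin{cases}1,&t\le k_0,\\2,&t>k_0.\end{cases}\tag{1}$$

The vector $F_t$ has $r=\sum_j(s_j+1)$ entries. As in BKW, the new loadings multiply all of $F_t$ from date $k_0+1$ on. We assume $\alpha T\le k_0\le(1-\alpha)T$ for a known $\alpha>0$. Put

$$s=\min_js_j,\qquad \Delta=\Lambda_2-\Lambda_1,\qquad \tau_t=\Delta F_t\quad(t>k_0).$$

We call $\tau_t$ the *effect of the break*. It is the difference between the common component and what it would have been under the old loadings.

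For $a\ge-s$, let $F_t^{[a]}=(f_{j,t-l}:j\le q,\ 0\le l\le s_j+a)$, which has $r+aq$ entries. For any series $y_t$ and $a\ge0$, let $y_t^{(a)}=(y_t',\dots,y_{t-a}')'$. Within regime $b$,

$$\chi_t^{(a)}=\Lambda_b^{[a]}F_t^{[a]},$$

where $\Lambda_b^{[a]}$ consists of $a+1$ shifted copies of $\Lambda_b$.

A factor is *active* in a regime if its loadings there are not all zero. Each factor is active in at least one regime, and regime $b$ has $q_b\ge1$ active factors. When working within one regime, we delete its inactive factors. The basic rank condition is the following.

**(R)** For a known integer $p\ge0$, the matrix $\Lambda_b^{[p]}$ has full column rank for $b=1,2$.

With $p=0$ this is the usual full rank condition, and $r$ is the number of static factors. If (R) holds for $p$, it holds for every larger integer, so an upper bound suffices.

**Remark 1** Allowing $p>0$ covers static factors $C(\mathsf L)u_t$, with $\mathsf L$ the lag operator and $C$ any stable rational matrix of rank $q$. By Forney (1975), $C=BG$ for a polynomial matrix $B$ with $q$ columns, of degrees $s_j$, such that both $B(z)$ and the polynomial $B(1/z)\operatorname{diag}(z^{s_j})$ have full column rank at every complex $z$. Both therefore have polynomial left inverses. With $f_t=G(\mathsf L)u_t$ and full rank static loadings, this gives (1), and (R) for large $p$.

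The central objects are

$$\psi_t=F_t^{[-s]}\in\mathbb R^n,\quad n=r-qs,\qquad \Psi=[\psi_{k_0-s+1},\dots,\psi_{k_0}]\in\mathbb R^{n\times s}.$$

The vector $\psi_t$ contains $f_t$, and equals $f_t$ when the lag lengths coincide. The entries of $F_t$ are those of $\psi_t,\dots,\psi_{t-s}$. Moreover, $\psi_t$ consists exactly of the entries shared by $F_t^{[p]}$ and $F_{t+s+p}^{[p]}$. We write this with selection matrices as

$$\psi_t=S_-F_t^{[p]}=S_+F_{t+s+p}^{[p]}.\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_j$ is the $j$th largest singular value, $A^+$ is the Moore–Penrose inverse, and $\delta=\min\{\sqrt N,\sqrt T\}$. Limits are taken as $N,T\to\infty$, with the lag lengths, $p$ and the sets of active factors fixed. We write $y_t=O_p^*(a)$ if $\|y_t\|=O_p(a)$ along every nonrandom sequence of dates and $T^{-1}\sum_t\|y_t\|^2=O_p(a^2)$. The letters $c$ and $C$ denote positive constants.

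## 3 EQUIVALENT REPRESENTATIONS AND ASSUMPTIONS

We first ask what the common component determines, when all factors are active in both regimes. Fix the lag lengths. A *structure* $(k_0,\Lambda_1,\Lambda_2,f)$ consists of an admissible date, loadings satisfying (R), and a factor path. Two structures are *equivalent* if they generate the same $\chi_1,\dots,\chi_T$. Tildes mark the second structure.

Let $\Pi_1$ project onto the orthogonal complement of the pre-break impact loadings $\{\lambda_{1,j0}\}_{j\le q}$. Let $\Pi_2$ do the same for the post-break last-lag loadings $\{\lambda_{2,js_j}\}_{j\le q}$. A break is *regular* if $\Pi_1\Delta\ne0$ and $\Pi_2\Delta\ne0$. Any $\Delta$ of rank greater than $q$ is regular. When $s\ge1$, (R) forces $\operatorname{rank}\Lambda_1>q$, so every rescaling of the loadings is regular.

**Theorem 1** *Let $T$ exceed a constant depending only on $\alpha$, $p$ and $r$. For every $(k_0,\Lambda_1,\Lambda_2)$ and Lebesgue almost every factor path, the following hold.*

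*(1) If $s\ge1$ and $\Delta\ne0$, no equivalent structure has stable loadings. Every equivalent structure has $|\tilde k_0-k_0|\le p+1$, and $\tilde k_0=k_0$ if the break is regular.*

*(2) If $(q+1)s\ge r$, then for every equivalent structure with $\tilde k_0=k_0$ there is a single nonsingular $H$ such that*
$$\tilde F_t=HF_t\quad(1\le t\le T),\qquad\tilde\Lambda_b=\Lambda_bH^{-1}\quad(b=1,2).$$
*In particular, $\tilde\tau_t=\tau_t$ for all $t>k_0$.*

*(3) If $(q+1)s<r$, there is an equivalent structure with $\tilde k_0=k_0$ and $\tilde\tau_t\ne\tau_t$ for some $t$.*

The condition in part (2) is $s\ge n$. By (2), the first regime reveals $H_1\psi_t$ up to date $k_0$, and the second reveals $H_2\psi_t$ from date $k_0-s+1$ on, for unknown matrices $H_1$ and $H_2$. We thus see both $H_1\Psi$ and $H_2\Psi$. These determine $H_1H_2^{-1}$ exactly when $\Psi$ has full row rank.

**Remark 2** Neither condition in part (1) can be dropped. If $s_j=0$, doubling $\lambda_{j0}$ is equivalent to doubling $f_j$. For regularity, let $\chi_t=(f_t,f_{t-1})'$ up to $k_0$ and $(2f_t,f_{t-1})'$ afterwards. Let $\tilde f$ be $f$ doubled after $k_0$. Then $\chi_t=(\tilde f_t,\tilde f_{t-1})'$ up to $k_0+1$ and $(\tilde f_t,\tilde f_{t-1}/2)'$ afterwards, so the date is ambiguous.

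For estimation we use the following assumptions, where $M$ is a constant and $1\le\mu_T\le\kappa_T$.

**Assumption 1** *(1) Given its past, $f_t$ has a density bounded by $M$, and $\mathbb E\|f_t-f_{t-1}\|^2\le M$. (2) Over the dates entering the model, $\mathbb E\|f_t\|^2\le M\mu_T^2$ and $\max_t\|f_t\|=O_p(\kappa_T)$.*

**Assumption 2** *The loadings are nonrandom. (1) $\|\Lambda_b\|\le M\sqrt N$. (2) Condition (R) holds, and the smallest singular value of $\Lambda_b^{[p]}$ is at least $\sqrt N/M$. (3) The matrix $[\Lambda_1,\Lambda_2]$ has fixed rank $m$, and $\sigma_m([\Lambda_1,\Lambda_2])\ge\sqrt N/M$.*

**Assumption 3** *$(e_1',\dots,e_T')'=\Omega\varepsilon$, where $\Omega$ is nonrandom and $\|\Omega\|\le M$. The entries of $\varepsilon$ are independent of each other and of the factors, with mean zero and sub-Gaussian norm at most $M$. With $\gamma_N(u,t)=\mathbb E(e_u'e_t)/N$, we have $\max_t\sum_u|\gamma_N(u,t)|\le M$.*

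**Assumption 4** *$\rho_{NT}:=\sqrt{\log T/N}+\kappa_T/\delta^2\to0$.*

Assumption 1 allows the mean, volatility and persistence of the factors to change any number of times, including at $k_0$. For uniformly sub-Gaussian factors, $\mu_T=1$ and $\kappa_T=\sqrt{\log T}$. Assumption 4 then reduces to $\log T/N\to0$, a condition also used by BKW. For random walks, $\mu_T=\kappa_T=\sqrt T$, and it reduces to $\sqrt T/N\to0$.

Assumption 2(3) is the BKW condition that the $m$ pseudo factors are strong. It permits small breaks within the loading space. Assumption 3 allows serial and cross-sectional dependence and heteroskedasticity.

## 4 ESTIMATING THE CHANGE POINT

All our estimators use one operation. Given a series $z_t$ on a stretch of dates, form the matrix with rows $z_t'/\sqrt T$. Its *estimated rank* is the number of singular values above $\delta^{-1/2}$. The corresponding right singular vectors are the *principal directions*, and the remaining ones are the *null directions*. When $z_t$ involves leads or lags, we use only dates at which all of them lie in the stretch.

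As in BKW, we start by ignoring the break. Let $\hat V$ hold the principal directions of $x_t/\sqrt N$ over the full sample, and let $\tilde g_t=\hat V'x_t/\sqrt N$ be the estimated pseudo factors. Next, let $\hat K$ hold the null directions of $\tilde g_t^{(p+1)}$ over $t\le\alpha T$. These estimate the exact linear relations among consecutive pseudo factors in the first regime. We stop when a relation fails:

$$D_t=\|\hat K'\tilde g_t^{(p+1)}\|,\qquad\hat k=\min\{t\ge p+2:D_t>\omega_{NT}\}-1.\tag{3}$$

If the threshold $\omega_{NT}$ is never crossed, set $\hat k=T$, meaning that no loading break is found.

**Theorem 2** *Suppose that Assumptions 1–4 hold, $s\ge1$, and $\omega_{NT}/\rho_{NT}\to\infty$.*

*(1) If $\Delta=0$, then $\Pr(\hat k=T)\to1$.*

*(2) If $\|\Delta\|/(\sqrt N\omega_{NT})\to\infty$, then $\Pr(k_0\le\hat k\le k_0+p+1)\to1$.*

*(3) If $\|\Pi_1\Delta\|/(\sqrt N\omega_{NT})\to\infty$, then $\Pr(\hat k=k_0)\to1$.*

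Parts (1) and (2) give a consistent test of loading stability whose null hypothesis includes all the factor instability allowed by Assumption 1. Part (3) gives exact dating without any change in the loading space or in the second moments of the pseudo factors. For a rescaling of the loadings, $\|\Pi_1\Delta\|$ and $\|\Delta\|$ have the same order. When $N$ and $T$ are of the same order, $\omega_{NT}=N^{-1/4}$ handles breaks of fixed size, with stationary or random walk factors alike.

If $\kappa_T=O(\sqrt{\log T})$ and $N=O(T^2)$, then $\rho_{NT}$ is of order $\sqrt{\log T/N}$. The next theorem shows that this order cannot be improved.

**Theorem 3** *Let the stable loadings $\Lambda$ satisfy Assumption 2, let the errors be i.i.d. $N(0,1)$, and let $\xi_t$ be i.i.d. uniform on $[-1,1]^q$. Under $\Pr_0$, the loadings are $\Lambda$ and $f_t=\xi_t$. Under $\Pr_k$, these change after date $k$ to $(1+a)\Lambda$ and $f_t=\xi_t/(1+a)$, where $1/2\le|1+a|\le2$. There is $c>0$ such that, if $a^2\le c\log T/N$, every test $\varphi$ and every estimator $\check k$ satisfy*
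$$\min_k\mathbb E_k\varphi\le\mathbb E_0\varphi+o(1),\qquad\min_k\Pr\nolimits_k(\check k=k)\to0,$$
*where $k$ ranges over $[\alpha T,(1-\alpha)T]$.*

## 5 DETERMINING THE NUMBER OF FACTORS

In this section and the next, $\hat k$ is any estimator with $\Pr(\hat k=k_0)\to1$, and the sample is split at $\hat k$. Let $\hat\nu_b(a)$ be the estimated rank of $(\tilde g_t^{(p)\prime},\tilde g_{t+a}^{(p)\prime})'$ in regime $b$.

**Proposition 1** *Under Assumptions 1–4, for each fixed $a\ge0$, with probability tending to one, $\hat\nu_b(a+1)-\hat\nu_b(a)$ equals the number of factors active in regime $b$ that have $s_j\ge a-p$.*

Thus $q_1$, $q_2$ and the lag lengths are consistently estimated, and we treat them as known. These counts do not tell us whether the factors in the two regimes are the same. For that we need the overlap.

Let $\hat Q_b$ hold the principal directions of $\tilde g_t^{(p)}$ in regime $b$, and put $w_{b,t}=\hat Q_b'\tilde g_t^{(p)}$. Write the null directions of $(w_{b,t}',w_{b,t+s+p}')'$ in that regime as $(\hat A_b',-\hat B_b')'$. Define

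$$\hat\psi_{b,t}=\begin{cases}\hat A_b'w_{b,t},&\text{if }t-p,\dots,t\text{ lie in regime }b,\\ \hat B_b'w_{b,t+s+p},&\text{for the }s+p\text{ dates preceding those.}\end{cases}\tag{4}$$

Both $\hat\psi_{1,t}$ and $\hat\psi_{2,t}$ exist for $\hat k-s<t\le\hat k$. Collect these $s$ columns in $\hat\Psi_1$ and $\hat\Psi_2$.

Let $\psi_{b,t}$ be the part of $\psi_t$ that is active in regime $b$. In the two cases of (4), let $u_{b,t}$ be $S_-(\Lambda_b^{[p]})^+e_t^{(p)}$ and $S_+(\Lambda_b^{[p]})^+e_{t+s+p}^{(p)}$ respectively. This is the error that least squares would make if the loadings were known, and it is $O_p^*(N^{-1/2})$.

**Proposition 2** *Under Assumptions 1–4, there are square matrices $H_b$ with $\|H_b\|+\|H_b^{-1}\|=O_p(1)$ such that*
$$\hat\psi_{b,t}=H_b(\psi_{b,t}+u_{b,t})+O_p^*(\mu_T/\delta^2).$$

The total error is therefore of order

$$\eta_{NT}=N^{-1/2}+\mu_T/\delta^2=O(\rho_{NT}).$$

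The numbers of emerging and disappearing factors are $q-q_1$ and $q-q_2$. To estimate $q$, let $\hat q$ count the singular values of $(\hat\Psi_1',\hat\Psi_2')'$ above $\omega_{NT}$.

**Theorem 4** *Suppose that all lag lengths equal $s\ge1$.*

*(1) Let Assumptions 1–4 hold, with $\omega_{NT}\to0$ and $\omega_{NT}/\rho_{NT}\to\infty$. If $s\ge q$, then $\Pr(\hat q=q)\to1$. In particular, if $s\ge q_1+q_2$, both numbers are consistently estimated whatever their values.*

*(2) If $s<q_1+q_2$, then for almost every path, a model satisfying (R) with no factor common to the regimes has the same common component as one with a common factor.*

## 6 ESTIMATING THE FACTOR SPACE

Suppose now that all factors are active in both regimes. We link the regimes by regressing one measurement of the overlap on the other:

$$\hat R=\hat\Psi_1\hat\Psi_2^+,\qquad\hat\psi_t=\begin{cases}\hat\psi_{1,t},&t\le\hat k,\\ \hat R\hat\psi_{2,t},&t>\hat k.\end{cases}$$

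Let $\hat F_t$ be the coordinates of $\hat\psi_t^{(s)}$ along its full-sample principal directions. Let $\hat\Lambda_b$ be the least squares coefficient of $x_t$ on $\hat F_t$ in regime $b$, and put $\hat\tau_t=(\hat\Lambda_2-\hat\Lambda_1)\hat F_t$. Finally, let $\Upsilon_b=[u_{b,k_0-s+1},\dots,u_{b,k_0}]$.

**Theorem 5** *Suppose that Assumptions 1–4 hold and $(q+1)s\ge r$.*

*(1) $\|\hat R-H_1H_2^{-1}\|=O_p(\eta_{NT})$, and*
$$\frac1{T\mu_T^2}\sum_{t=1}^T\|\hat\psi_t-H_1\psi_t\|^2=O_p(\eta_{NT}^2).$$

*(2) If $\mu_T=1$, there is one matrix $H$, with $\|H\|+\|H^{-1}\|=O_p(1)$, such that $\hat F_t=HF_t+O_p^*(\eta_{NT})$ and, for $b=1,2$,*
$$\frac1N\|\hat\Lambda_b-\Lambda_bH^{-1}\|^2=O_p(\delta^{-2}),\qquad\frac1{NT}\sum_{t>k_0}\|\hat\tau_t-\tau_t\|^2=O_p(\delta^{-2}).$$

*(3) If $\mu_T=1$ and $\sqrt N/T\to0$, then for $t>k_0$,*
$$\sqrt N(H_1^{-1}\hat\psi_t-\psi_t)=\sqrt Nu_{2,t}+\sqrt N(\Upsilon_1-\Upsilon_2)\Psi^+\psi_t+o_p(1).$$

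BKW attain the stable-model rate $\delta^{-2}$ of Bai and Ng (2002) with a different rotation in each regime. Part (2) attains it with the same rotation in both, so the regimes can be compared. For example, let $\Sigma_b$ and $\hat\Sigma_b$ be the sample second moments of $F_t$ and $\hat F_t$ in regime $b$. Then $\hat\Sigma_b=H\Sigma_bH'+O_p(\eta_{NT})$. The eigenvalues of $\hat\Sigma_1^{-1}\hat\Sigma_2$ therefore measure the change in the factors, while $\hat\tau_t$ measures the change in the loadings.

In part (3), the first term is the familiar one from Bai (2003), and the second is the cost of linking. Given the factors, both are linear in the errors, so their sum is conditionally normal when the errors are Gaussian.

The non-identification in Theorem 1(3) uses loadings that depend on the realized path. The failure persists with fixed loadings and random factors.

**Theorem 6** *If $(q+1)s<r$, no estimator satisfies $(NT)^{-1}\sum_{t>k_0}\|\check\tau_t-\tau_t\|^2\xrightarrow{p}0$ for all models obeying Assumptions 1–4. This remains true if $k_0$ is known, the errors are zero, and the factors are Gaussian with bounded variance.*

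## 7 CONCLUSIONS

In a dynamic factor model, the last factor values before a break are seen through both the old and the new loadings. One such date is enough to separate a loading break from factor instability. With $r-qs$ such dates, and no fewer, the two regimes can be expressed in common units and the effect of the break can be estimated.

The information lies in a few cross sections. The results therefore depend on the lag structure and on the break being abrupt. A gradual transition, or a common disturbance outside the model at those dates, is not covered. These cases and the finite sample behavior of the estimators remain to be studied.

## APPENDIX

Let $X$, $X^0$ and $E$ have rows $x_t'$, $\chi_t'$ and $e_t'$. Let $V$ be an orthonormal basis of the column space of $[\Lambda_1,\Lambda_2]$, and let $P=VV'$. Define

$$\mathcal S=\operatorname{col}\Lambda_1^{[p+1]},\qquad D_t^0=N^{-1/2}\operatorname{dist}(\chi_t^{(p+1)},\mathcal S).$$

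We write $F_t(\xi)$ and $\psi_t(\xi)$ for the vectors built from a path $\xi$. The four lemmas used below are stated and proved in Appendix H. By Lemmas 3 and 4, estimated ranks are correct with probability tending to one, and we argue on that event. In Appendices D–F we also set $\hat k=k_0$.

### A PROOF OF THEOREM 1

For large $T$ and almost every $f$, the vectors $f_t^{(2r+2p)}$ span their whole space over the first $\alpha T$ dates, and also over the last $\alpha T$ dates. This holds because each stretch contains enough disjoint windows. We call it the spanning property.

(1) The vectors $\chi_t^{(p+1)}$, $t\le\alpha T$, span $\mathcal S$, which has dimension $r+(p+1)q$. They lie in $\operatorname{col}\tilde\Lambda_1^{[p+1]}$, whose dimension is no larger, so the two spaces coincide. Hence $D_t^0=0$ for $t\le\tilde k_0$, and for all $t$ if the second structure has stable loadings.

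By Lemma 2, for almost every $f$ we have $D_t^0>0$ at some $t\le k_0+p+2$, and at $t=k_0+1$ if $\Pi_1\Delta\ne0$. This excludes stable loadings and gives the upper bounds on $\tilde k_0$.

For the lower bounds, reverse time. The series $\chi_{T+1-t}$ has the form (1), with factors $f_{j,T+1-t-s_j}$ and loadings $\lambda_{b,j(s_j-l)}$. Condition (R) is preserved, and $\Pi_2$ takes the place of $\Pi_1$.

(2) Put $C_b=(\tilde\Lambda_b^{[p]})^+\Lambda_b^{[p]}$. Then $\tilde F_t^{[p]}=C_bF_t^{[p]}$ whenever $t-p,\dots,t$ lie in regime $b$. By spanning, $\tilde\Lambda_b^{[p]}C_b=\Lambda_b^{[p]}$, so $C_b$ is nonsingular. By (2),

$$\tilde\psi_t=S_-C_bF_t^{[p]}\qquad\text{and}\qquad\tilde\psi_t=S_+C_bF_{t+s+p}^{[p]},$$

each whenever its window lies in regime $b$.

The two right sides are linear forms in factor values, and they agree on a spanning set. They are therefore the same form, which can involve only the shared entries $\psi_t$. Call it $H_b\psi_t$. Thus $\tilde\psi_t=H_1\psi_t$ for $1-s\le t\le k_0$, and $\tilde\psi_t=H_2\psi_t$ for $k_0-s<t\le T$.

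It follows that $(H_1-H_2)\Psi=0$. Since $s\ge n$, the proof of Lemma 1(3) exhibits an $n\times n$ minor of $\Psi$ that is a nonzero polynomial in $f$. So $H_1=H_2$ for almost every $f$.

As $F_t$ consists of the entries of $\psi_t,\dots,\psi_{t-s}$, we obtain $\tilde F_t=HF_t$ with one $H$. This matrix is nonsingular, because the $\tilde F_t$ span $\mathbb R^r$ when $C_1$ is nonsingular. Spanning then gives $\tilde\Lambda_bH=\Lambda_b$.

(3) Choose $j$ with $s_j=s$. For $\theta\in\mathbb R^n$, let $G_\theta$ be the linear map of $F_t$ that replaces $f_{j,t-l}$ by $f_{j,t-l}+\theta'\psi_{t-l}$ for $0\le l\le s$. Since $s<n$, there are arbitrarily small $\theta\ne0$ with $\theta'\Psi=0$.

Set $\tilde f_{j,t}=f_{j,t}+\theta'\psi_t$ for $t>k_0$, and leave all other factor values unchanged. Because $\theta'\Psi=0$, we have $\tilde F_t=G_\theta F_t$ for every $t>k_0$. The loadings $\tilde\Lambda_1=\Lambda_1$ and $\tilde\Lambda_2=\Lambda_2G_\theta^{-1}$ thus reproduce $\chi$, and they satisfy (R) for small $\theta$.

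By spanning, there is a first $t>k_0$ with $\theta'\psi_t\ne0$. At that date, $\tilde\tau_t-\tau_t=-\lambda_{1,j0}\theta'\psi_t$. This is nonzero because (R) implies $\lambda_{1,j0}\ne0$. ∎

### B PROOF OF THEOREM 2

Let $L=(I\otimes\hat V')\Lambda_1^{[p+1]}/\sqrt N$. By Lemma 4, $\hat K\hat K'=I-LL^++O_p(\delta^{-2})$. By Lemma 3, $\max_t\|\tilde g_t-\hat V'\chi_t/\sqrt N\|=O_p(\rho_{NT})$. Also $\max_t\|\chi_t\|/\sqrt N=O_p(\kappa_T)$. Therefore, uniformly in $t$,

$$D_t=\operatorname{dist}\big((I\otimes\hat V')\chi_t^{(p+1)}/\sqrt N,\ \operatorname{col}L\big)+O_p(\rho_{NT}).$$

The distance lies between $\sigma_m(\hat V'V)D_t^0$ and $D_t^0$, and $\sigma_m(\hat V'V)\xrightarrow{p}1$. So with probability tending to one, there is no crossing at any date with $D_t^0=0$. This proves (1), and shows that $\hat k\ge k_0$ in (2) and (3).

By Lemma 2, there are nonrandom unit vectors $a_1$ and $a_2$ such that

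$$\max_{k_0<t\le k_0+p+2}D_t^0\ge c\frac{\|\Delta\|}{\sqrt N}\,|a_1'F_{k_0+p+2}^{[p+1]}|,\qquad D_{k_0+1}^0\ge c\frac{\|\Pi_1\Delta\|}{\sqrt N}\,|a_2'F_{k_0+1}|.$$

By Lemma 1(1), both absolute values have $O_p(1)$ reciprocals. Parts (2) and (3) follow.

We also verify the claim about rescalings made after the theorem. The matrix $((I-\Pi_1)\Lambda_1)^{[p]}$ has rank at most $q(p+1)<r+pq$. Applying $\Lambda_1^{[p]}$ to a unit vector in its kernel gives $\sqrt N/M\le\sqrt{p+1}\,\|\Pi_1\Lambda_1\|$. ∎

### C PROOF OF THEOREM 3

Condition on $\xi$. Under $\Pr_k$, the mean of the data differs from that under $\Pr_0$ by a vector $y_k$. Its block at date $t>k$ is $a\sum_j\sum_{l\ge t-k}\lambda_{jl}\xi_{j,t-l}$. So $y_k$ is supported on $k<t<k+r$, and $\|y_k\|^2\le r^2M^2a^2N\le\frac12\log T$ for small $c$.

Take $J\asymp T$ admissible dates spaced $r$ apart. Under $\Pr_0$, their likelihood ratios $\ell_k$ are conditionally independent, with mean one and second moment $e^{\|y_k\|^2}\le\sqrt T$. Hence

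$$\mathbb E_0\Big(J^{-1}\sum_k\ell_k-1\Big)^2\le\sqrt T/J\to0,$$

which proves the claim for tests. For estimators, two applications of Cauchy–Schwarz give

$$J^{-1}\sum_k\Pr\nolimits_k(\check k=k)\le T^{1/4}J^{-1}\sum_k\Pr\nolimits_0(\check k=k)^{1/2}\le T^{1/4}J^{-1/2}\to0.\qquad∎$$

### D PROOF OF PROPOSITIONS 1 AND 2

By Lemma 4, $\hat\nu_b(a)$ is the number of distinct active factor values in $F_t^{[p]}$ and $F_{t+a}^{[p]}$. Factor $j$ contributes $s_j+p+1+\min\{a,s_j+p+1\}$ of them. Taking differences in $a$ proves Proposition 1.

For Proposition 2, drop the subscript $b$. Put $L_0=(I\otimes\hat V')\Lambda^{[p]}/\sqrt N$ and $L_1=\hat Q'L_0$. By Lemma 4, $L_1$ is square and $\|L_1\|+\|L_1^{-1}\|=O_p(1)$. Decompose

$$(I\otimes P)e_t^{(p)}=\Lambda^{[p]}(\Lambda^{[p]})^+e_t^{(p)}+e_t^\perp.$$

Here $e_t^\perp=O_p^*(1)$ lies in the range of $I\otimes P$ and is orthogonal to $\operatorname{col}\Lambda^{[p]}$. Since $\|\hat V\hat V'-P\|=O_p(\delta^{-1})$, we have $L_0'(I\otimes\hat V')e_t^\perp=O_p^*(\delta^{-1})$. By Lemma 4, the same bound holds with $\hat Q$ in place of $L_0$. Lemma 3(2) now gives

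$$w_t=L_1\big(F_t^{[p]}+(\Lambda^{[p]})^+e_t^{(p)}\big)+O_p^*(\mu_T/\delta^2).\tag{5}$$

Apply Lemma 4 to $(w_t',w_{t+s+p}')'$. Its rank hypothesis holds because $\|L_1^{-1}\|=O_p(1)$. The number of null directions is the number of shared entries, namely $\dim\psi_t$. Moreover, the linear form

$$\hat A'L_1F_t^{[p]}-\hat B'L_1F_{t+s+p}^{[p]}$$

has coefficients of order $O_p(\delta^{-2})$ on the distinct factor values. So the coefficients on unshared entries are of this order, and the two sets of coefficients on $\psi_t$ agree to this order. With $H=\hat A'L_1S_-'$, this reads

$$\hat A'L_1=HS_-+O_p(\delta^{-2}),\qquad\hat B'L_1=HS_++O_p(\delta^{-2}).\tag{6}$$

The rows of $(\hat A',-\hat B')$ are orthonormal, so the smallest singular value of $(\hat A'L_1,-\hat B'L_1)$ is at least $1/\|L_1^{-1}\|$. By (6), $\|H^{-1}\|=O_p(1)$. Combining (4), (5) and (6) proves Proposition 2. ∎

### E PROOF OF THEOREM 4

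(1) Here $n=q$. By Proposition 2, the stacked matrix equals $\operatorname{diag}(H_1,H_2)S\Psi+O_p(\eta_{NT})$, where $S$ selects the active factors of each regime in turn. Every factor is selected at least once, so $S'S\ge I_q$. By Lemma 1(3), the $q$th singular value of the stacked matrix has an $O_p(1)$ reciprocal. All later singular values are $O_p(\eta_{NT})$. The threshold separates the two groups.

(2) Now $q=q_1+q_2>s$. Choose $s+1$ rows of $\Psi$, including one from each regime's set of factors. They are linearly dependent. For almost every path, any $s$ of them are independent, so the dependence involves all of them.

There are therefore nonzero $a_1$ and $a_2$ with $a_1'\psi_{1,t}=a_2'\psi_{2,t}$ for $k_0-s<t\le k_0$. Change basis in regime $b$ so that $a_b'\psi_{b,t}$ is a coordinate, which preserves (R). Replace these two coordinates by one factor, equal to $a_1'\psi_{1,t}$ for $t\le k_0$ and to $a_2'\psi_{2,t}$ for $t>k_0-s$. The common component is unchanged. ∎

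### F PROOF OF THEOREM 5

(1) By Proposition 2, $\hat\Psi_b=H_b\Psi+O_p(\eta_{NT})$. By Lemma 1(3), $\hat\Psi_2$ has full row rank with probability tending to one, and $\|\hat\Psi_2^+\|=O_p(1)$. Hence

$$\hat R-H_1H_2^{-1}=(\hat\Psi_1-H_1H_2^{-1}\hat\Psi_2)\hat\Psi_2^+=O_p(\eta_{NT}).\tag{7}$$

For $t>k_0$,

$$\hat\psi_t-H_1\psi_t=(\hat RH_2-H_1)\psi_t+\hat R(\hat\psi_{2,t}-H_2\psi_t)=O_p^*(\mu_T\eta_{NT}).\tag{8}$$

Proposition 2 covers $t\le k_0$.

(2) Now $\eta_{NT}=O(\delta^{-1})$. We have $\hat\psi_t^{(s)}=L_*F_t+O_p^*(\eta_{NT})$, where $L_*$ is $I\otimes H_1$ times a selection matrix of full column rank. By Lemma 1(2), the estimated rank of this series is $r$, and its null directions $\hat K_*$ satisfy $\|\hat K_*'L_*\|=O_p(\eta_{NT})$. With $\hat Q_*$ its principal directions, $H=\hat Q_*'L_*$ therefore has the stated properties.

In regime $b$,

$$x_t=\Lambda_bH^{-1}\hat F_t+v_t,\qquad v_t=e_t-\Lambda_bH^{-1}(\hat F_t-HF_t).$$

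The matrix with rows $v_t'$ has norm $O_p(\sqrt{NT}/\delta)$. By Lemma 1(2), the pseudoinverse of the regressor matrix has norm $O_p(T^{-1/2})$. So $\|\hat\Lambda_b-\Lambda_bH^{-1}\|=O_p(\sqrt N/\delta)$. The bound for $\hat\tau_t$ follows from

$$\hat\tau_t-\tau_t=(\hat\Lambda_2-\hat\Lambda_1-\Delta H^{-1})\hat F_t+\Delta H^{-1}(\hat F_t-HF_t).$$

(3) Proposition 2 gives $H_b^{-1}\hat\Psi_b=\Psi+\Upsilon_b+O_p(\delta^{-2})$. By full row rank, $\hat\Psi_2^+H_2=(H_2^{-1}\hat\Psi_2)^+=\Psi^++O_p(\eta_{NT})$. Substituting in (7),

$$H_1^{-1}\hat RH_2=I+(\Upsilon_1-\Upsilon_2)\Psi^++O_p(\delta^{-2}).$$

Insert this and Proposition 2 in (8), and use $\sqrt N/\delta^2\to0$. ∎

### G PROOF OF THEOREM 6

Fix stable loadings $\Lambda$ satisfying Assumption 2, and take $j$ and $G_\theta$ as in Appendix A. Let $\xi_t$ be i.i.d. $N(0,I_q)$, and let $\theta$ lie in a small ball $\mathcal B\subset\mathbb R^n$ around zero.

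Define $f^\theta=\xi$, except that for $t>k_0$ the value $f_{j,t}^\theta$ solves

$$f_{j,t}^\theta+\theta'\psi_t(f^\theta)=\xi_{j,t}.$$

The only entry of $\psi_t$ belonging to factor $j$ is $f_{j,t}$. So $f_{j,t}^\theta=\beta(\theta)'\psi_t(\xi)$ for a one-to-one map $\beta$. Take $\Lambda_1=\Lambda$, $\Lambda_2=\Lambda G_\theta$ and zero errors. These models satisfy the assumptions, with a larger $M$ if necessary.

For $t>k_0$, the entries of $G_\theta F_t(f^\theta)$ belonging to factor $j$ are $\xi_{j,u}$ at dates $u>k_0$, and $\xi_{j,u}+\theta'\psi_u(\xi)$ at dates $k_0-s<u\le k_0$. The data are therefore a function of $(\xi,\theta'\Psi)$.

Draw $\theta$ uniformly from $\mathcal B$, independently of $\xi$. Then draw $\theta^*$ uniformly from the slice $\{\theta^*\in\mathcal B:(\theta^*-\theta)'\Psi=0\}$, which has positive dimension because $s<n$. The pairs $(\xi,\theta)$ and $(\xi,\theta^*)$ have the same law and produce the same data. Also $\theta^*\ne\theta$ almost surely, and the law of $(\theta,\theta^*)$ does not depend on $N$ or $T$.

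Suppose an estimator is consistent at every $\theta$. By dominated convergence it approaches the effects under both draws, so

$$\frac1{NT}\sum_{t>k_0}\|\Lambda F_t(f^\theta-f^{\theta^*})\|^2\xrightarrow{p}0.$$

By Assumption 2(2), the left side is at least

$$\frac cT\sum_{t>k_0+p}\big|(\beta(\theta)-\beta(\theta^*))'\psi_t(\xi)\big|^2.$$

By the law of large numbers, this exceeds a constant multiple of $\|\beta(\theta)-\beta(\theta^*)\|^2$ with probability tending to one. That is a contradiction. ∎

### H PROOF OF LEMMAS

**Lemma 1** *Let Assumptions 1 and 4 hold, and fix $d\ge0$.*

*(1) $\Pr(|a'f_t^{(d)}|\le h)\to0$ as $h\to0$, uniformly over $N$, $T$, $t$ and unit vectors $a$.*

*(2) On a nonrandom stretch of at least $\alpha T/2$ consecutive dates, $(T^{-1}\sum_tf_t^{(d)}f_t^{(d)\prime})^{-1}=O_p(1)$.*

*(3) If $s\ge n$, then $1/\sigma_n(\Psi)=O_p(1)$.*

**Proof.** (1) Let $\xi_t$ stack the increments $f_u-f_{u-1}$ for $t-d\le u\le t$, and let $\mathcal F_t$ be the history of the factors. Given $\mathcal F_{t-d-1}$, the density of $\xi_t$ is at most $M^{d+1}$. Also, $a'f_t^{(d)}$ is affine in $\xi_t$, with slope of norm at least $c$. Bounding the volume of a slab gives

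$$\Pr\big(|a'f_t^{(d)}|\le h,\ \|\xi_t\|\le R\ \big|\ \mathcal F_{t-d-1}\big)\le C_Rh.\tag{9}$$

Since $\Pr(\|\xi_t\|>R)\le C/R^2$, part (1) follows.

(2) Use dates spaced $d+1$ apart. By Markov's inequality, with probability at least $1-4C/R^2$, at most a quarter of them have $\|\xi_t\|>R$. Choose $h$ with $C_Rh\le1/8$. For fixed $a$, Azuma's inequality shows that the event in (9) occurs at more than a quarter of the dates with probability at most $e^{-cT}$.

Take a union bound over a $T^{-2}$-net of the unit sphere, which has polynomial size. Since $\max_t\|f_t\|=o_p(T)$, every unit $a$ then satisfies $|a'f_t^{(d)}|\ge h/2$ on at least half of the dates, with probability at least $1-4C/R^2-o(1)$. As $R$ is arbitrary, part (2) follows.

(3) Let $\Psi_n$ be the first $n$ columns of $\Psi$, with dates $t_1,\dots,t_n$. Let $t_0$ be the date just before the earliest factor value in $\Psi$. Let $\xi$ collect the increments from $t_0+1$ to $k_0$. Put $w=1/(1+\|f_{t_0}\|)$ and $v=wf_{t_0}$.

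Difference the columns of $\Psi_n$ and multiply the first by $w$, to obtain

$$\Xi=[\bar v+wB\xi,\ \psi_{t_2}-\psi_{t_1},\dots,\psi_{t_n}-\psi_{t_{n-1}}].$$

Here $B$ is a fixed matrix, and $\bar v$ repeats $v_j$ in the rows belonging to factor $j$. We have $\sigma_n(\Psi)\ge\sigma_n(\Xi)/2$ and $\|\Xi\|=O_p(1)$. It suffices to show that $1/\det\Xi=O_p(1)$.

The determinant is a polynomial $Q_{v,w}(\xi)$, indexed continuously by the compact set $\{w\ge0,\ w+\|v\|=1\}$. We claim that none of these polynomials is zero. Choose disjoint sets $\mathcal Z_j\subset(1,\infty)$ with $s_j-s+1$ elements each.

If $w>0$, choose $\xi$ so that $f_{j,u}=\sum_{z\in\mathcal Z_j}z^u$ after $t_0$. Then $\Psi_n$ is the product of a block diagonal matrix with blocks $(z^{-l})_{l,z}$ and the matrix $(z^{t_i})_{z,i}$. Both are nonsingular by the Vandermonde formula.

If $w=0$, pick $j$ with $v_j\ne0$, delete one point from $\mathcal Z_j$, and give the increments this exponential form. The last $n-1$ columns of $\Xi$ then span the column space of the block diagonal matrix. The $j$th block of $\bar v$ is a nonzero multiple of the Vandermonde column at $z=1$, so $\bar v$ lies outside that space. This proves the claim.

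For each $R$, the Lebesgue measure of $\{\|\xi\|\le R:|Q_{v,w}(\xi)|\le h\}$ now tends to zero with $h$, uniformly in $(v,w)$. Otherwise, a limit along a convergent subsequence would be a nonzero polynomial vanishing on a set of positive measure. Since $\xi=O_p(1)$ and $\xi$ has a bounded density given $\mathcal F_{t_0}$, part (3) follows. ∎

**Lemma 2** *Under (R), there is $c>0$ for which the following hold. Under Assumption 2, $c$ does not depend on $N$ or $T$.*

*(1) $D_t^0=0$ for $t\le k_0$, and $D_{k_0+1}^0\ge c\|\Pi_1\Delta F_{k_0+1}\|/\sqrt N$.*

*(2) If $s\ge1$, then $\sum_{t=k_0+1}^{k_0+p+2}(D_t^0)^2=\|\Gamma F_{k_0+p+2}^{[p+1]}\|^2$ for a nonrandom $\Gamma$ with $\|\Gamma\|\ge c\|\Delta\|/\sqrt N$.*

**Proof.** Put $v_u=\Delta F_u1(u>k_0)$. Since $\chi_u=\Lambda_1F_u+v_u$, we have $\sqrt ND_t^0=\operatorname{dist}(v_t^{(p+1)},\mathcal S)$.

(1) The first claim is immediate. A point of $\mathcal S$ has the form $(y+B\xi,\ \Lambda_1^{[p]}\xi)$, where $y$ is a combination of impact loadings and $\|B\|\le\|\Lambda_1\|$. Suppose it is at distance $h$ from $(v_{k_0+1},0)$. Then $\|\Lambda_1^{[p]}\xi\|\le h$, so $\|B\xi\|\le Ch$. Hence $\|\Pi_1v_{k_0+1}\|\le(1+C)h$.

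(2) Let $\Gamma$ map the factor values to the stacked residuals of $v_t^{(p+1)}/\sqrt N$ from $\mathcal S$. We show that $\Delta\ne0$ implies $\Gamma\ne0$.

Choose a factor $j$ whose loadings change, and the largest lag $l$ at which they do. Take the path with $f_{j,k_0+1-l}=1$ and all other values zero. Then $v_{k_0+1}\ne0$, and $v_u=0$ at every other date.

Suppose $\Gamma=0$. Each window $v_t^{(p+1)}$, $k_0<t\le k_0+p+2$, is then generated by $\Lambda_1$ from some values of the factors active in regime 1. Consecutive windows share $p+1$ dates, so by (R) these values agree wherever they overlap. There is thus one path $\xi$ with

$$v_u=\Lambda_1F_u(\xi),\qquad k_0-p\le u\le k_0+p+2.$$

Since $v$ vanishes on $[k_0-p,k_0]$, condition (R) gives $\xi_{i,u}=0$ for $u\le k_0$. Since $v$ vanishes on $[k_0+2,k_0+p+2]$, it gives $\xi_{i,u}=0$ for $u\ge k_0+2-s_i$. Because $s_i\ge1$, these ranges cover all dates. Hence $v_{k_0+1}=0$, a contradiction.

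For uniformity, express the loadings in the basis $V$. Then $\Lambda_1/\sqrt N$ ranges over a compact set of matrices of fixed size, on which the projection onto $\mathcal S$ is continuous by Assumption 2(2). The matrix $\Gamma$ is linear in $\Delta/\sqrt N$. Its norm is continuous and positive when $\|\Delta\|=\sqrt N$, so it has a positive minimum there. ∎

**Lemma 3** *Under Assumptions 1–4:*

*(1) $\|E\|=O_p(\sqrt{NT}/\delta)$, the matrix $\hat V$ has $m$ columns with probability tending to one, and $\|\hat V\hat V'-P\|=O_p(\delta^{-1})$.*

*(2) $\tilde g_t=\hat V'(\chi_t+Pe_t)/\sqrt N+\zeta_t$, where $Pe_t=O_p^*(1)$, $\max_t\|Pe_t\|=O_p(\sqrt{\log T})$, and*
$$\frac1T\sum_t\|\zeta_t\|^2=O_p(\delta^{-4}),\qquad\zeta_t=O_p^*(\mu_T/\delta^2),\qquad\max_t\|\zeta_t\|=O_p(\rho_{NT}).$$

**Proof.** Every linear form in the errors with a unit coefficient vector has bounded sub-Gaussian norm. This gives the bounds on $Pe_t$. A union bound over $1/4$-nets of the unit spheres in $\mathbb R^T$ and $\mathbb R^N$ gives the bound on $\|E\|$.

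We also use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For nonrandom $A$, with Frobenius norm $\|A\|_F$,

$$\Pr\big(|\varepsilon'A\varepsilon-\mathbb E\varepsilon'A\varepsilon|>x\big)\le2\exp\big(-c\min\{x^2/\|A\|_F^2,\ x/\|A\|\}\big).$$

For a unit vector $a\in\mathbb R^T$, the variable $a'Ee_t$ is such a form, with $\|A\|\le M^2$ and rank at most $N$. Hence

$$a'Ee_t=N\sum_ua_u\gamma_N(u,t)+O_p(\sqrt N).\tag{10}$$

Over any $T$ pairs $(a,t)$, the remainder is uniformly $O_p(\sqrt{N\log T})$, since $\log T=o(N)$. In particular, $\max_t\|e_t\|=O_p(\sqrt N)$.

(1) We have $X^{0\prime}X^0=\sum_b\Lambda_b(\sum_{t\text{ in regime }b}F_tF_t')\Lambda_b'$. Lemma 1(2) and Assumption 2(3) give $1/\sigma_m(X^0)=O_p((NT)^{-1/2})$. By Weyl's inequality, the same holds for $X$, and $\sigma_{m+1}(X)\le\|E\|$. So the estimated rank is $m$.

Let $\hat U\hat S\hat V'$ be the leading rank $m$ part of $X$, and let $U$ hold the $m$ left singular vectors of $X^0$. Then

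$$(I-P)\hat V=(I-P)E'\hat U\hat S^{-1},\qquad(I-UU')\hat U=(I-UU')E\hat V\hat S^{-1}.$$

Both are $O_p(\delta^{-1})$, which proves (1).

(2) The first identity gives $\zeta_t=N^{-1/2}\hat S^{-1}\hat U'E(I-P)e_t$. Thus $\sum_t\|\zeta_t\|^2\le m\|\hat S^{-1}\|^2\|E\|^4/N=O_p(T\delta^{-4})$. Moreover,

$$\|\zeta_t\|\le O_p\Big(\frac1{N\sqrt T}\Big)\Big(\|U'Ee_t\|+\delta^{-1}\|E\|\|e_t\|+\|E\|\|Pe_t\|\Big),$$

where the leading factor does not depend on $t$. The second term contributes $O_p(\delta^{-2})$ uniformly. The third contributes $O_p(\delta^{-1}N^{-1/2})\|Pe_t\|$.

For the first term, condition on the factors and apply (10) to the columns of $U$. Row $u$ of $U$ has norm at most $\|\chi_u\|/\sigma_m(X^0)=O_p(T^{-1/2})\|F_u\|$. The mean in (10) therefore contributes

$$O_p(T^{-1})\sum_u\|F_u\|\,|\gamma_N(u,t)|,$$

which is $O_p(\mu_T/T)$ at each date and $O_p(\kappa_T/T)$ uniformly. The remainder in (10) contributes $O_p((NT)^{-1/2})$ at each date, and $\sqrt{\log T}$ times this uniformly. Adding these bounds proves (2). ∎

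**Lemma 4** *Let Assumptions 1–4 hold. Consider the stretch $[1,\alpha T]$ or one regime. Let $z_t$ be a fixed stack of leads and lags of $\tilde g_t$, premultiplied by a possibly random matrix of norm at most one. Let $L\phi_t$ be the same expression with $\hat V'\chi_t/\sqrt N$ in place of $\tilde g_t$, where $\phi_t$ lists the $\nu$ distinct active factor values involved.*

*Suppose that $1/\sigma_\nu(L)=O_p(1)$. Then the estimated rank of $z_t$ is $\nu$ with probability tending to one, and its principal and null directions satisfy*
$$\|\hat K'L\|=O_p(\delta^{-2}),\qquad\|\hat Q\hat Q'-LL^+\|=O_p(\delta^{-2}).$$
*The hypothesis on $L$ holds if there is no premultiplication and the stack is a union of blocks of $p+1$ consecutive dates.*

**Proof.** The last statement follows from Assumption 2(2), applied to each block, and $\sigma_m(\hat V'V)\xrightarrow{p}1$.

Let $Z$ and $\Phi$ have rows $z_t'/\sqrt T$ and $\phi_t'/\sqrt T$, and write $Z=\Phi L'+W$. Lemma 1(2) gives $1/\sigma_\nu(\Phi)=O_p(1)$, and Lemma 3(2) gives $\|W\|=O_p(\delta^{-1})$. Weyl's inequality proves the claim about the rank.

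Let $P_\Phi$ project onto the columns of $\Phi$. Up to a term of norm $O_p(\delta^{-2})$, the matrix $W$ consists of time shifts of $EV/\sqrt{NT}$, multiplied on the right by matrices of bounded norm. The projection $P_\Phi$ has fixed rank and is independent of $E$. Therefore

$$\|P_\Phi W\|=O_p((NT)^{-1/2}+\delta^{-2})=O_p(\delta^{-2}).$$

Next, $\|Z\hat K\|\le\|W\|$ and $\|Z'Z\hat K\|\le\|W\|^2$. So $L\Phi'Z\hat K=Z'Z\hat K-W'Z\hat K$ has norm at most $2\|W\|^2$. This implies $\|P_\Phi Z\hat K\|=O_p(\delta^{-2})$, and hence

$$\Phi L'\hat K=P_\Phi Z\hat K-P_\Phi W\hat K=O_p(\delta^{-2}).$$

The bound on $\hat K'L$ follows. Finally, $\hat Q\hat Q'$ and $LL^+$ are projections of equal rank, so their distance is $\|\hat K'LL^+\|=O_p(\delta^{-2})$. ∎
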